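# The Cost of Dominance and Joint Monotonicity Constraints in Lattice Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonic dominance and joint monotonicity require a model to increase along a diagonal of two features. We study how accurately an ensemble of $T$ calibrated multilinear lattices, with $n$ cells per axis and arbitrary continuous monotone calibrators, can fit a Lipschitz function while preserving such a constraint. For one constrained pair and fixed $T$, the worst-case uniform error is $\Theta(n^{-1/2})$ if every base model is constrained, as in the existing method. It is $\Theta(n^{-T/(T+1)})$ if only the sum is constrained. The faster rate is reached with fixed piecewise linear calibrators and linear inequality constraints. If the constrained pairs form a forest with matching number $\nu$ and all carry the same type of constraint, then $\Theta(p^\nu)$ lattices are necessary and sufficient for error $O(n^{-p/(p+1)})$.

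## 1. Introduction

A shape constraint lets a modeler promise that a fitted function behaves sensibly on every input. For example, a sales forecast can be required to react at least as strongly to last week's sales as to those of the week before. Lattice models suit such promises because many shape constraints become linear inequalities on their parameters (Gupta et al., 2016; Canini et al., 2016; Cotter et al., 2019).

Gupta et al. (2020) introduced the constraint in this example, *monotonic dominance*, along with its counterpart for complements, *joint monotonicity*. They gave exact inequalities for a plain lattice. For ensembles of calibrated lattices they gave sufficient conditions, which restrict the calibrators and constrain every base model. They reported that the calibrator restrictions made both constraints hard to use.

Here we ask how much accuracy could be gained from the best possible conditions. Freeing the calibrators does not change the rate as long as every base model is constrained. Constraining only the sum does change it: for one pair, each added lattice raises the exponent, and we find the exponent exactly. For a forest of pairs, the number of lattices needed is governed by the largest number of disjoint pairs. Table 1 summarizes the results.

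| Constrained pairs | Constraint imposed on | Worst-case result for Lipschitz targets |
|---|---|---|
| Any forest | each base model | error $\Theta(n^{-1/2})$ |
| One pair, or a star | the sum | error $\Theta(n^{-T/(T+1)})$ |
| $\nu$ disjoint stars | the sum | rate $n^{-p/(p+1)}$ takes $(1+o(1))\,p^\nu/\nu!$ lattices |
| Forest with matching number $\nu$ | the sum | rate $n^{-p/(p+1)}$ takes $\Theta(p^\nu)$ lattices |

*Table 1. All pairs carry the same type of constraint. Errors are for fixed $T$ as $n\to\infty$, and lattice counts are for $p\to\infty$. Proofs are in the Appendix.*

We know of no published rates for these models under these constraints. The closest work is in numerical analysis. Choné & Le Meur (2001) and Le Meur (2013) showed that imposing convexity exactly on linear finite elements can prevent convergence. Our exponents are familiar from difference schemes for advection with rough data. There, monotone schemes have sharp order $1/2$ (Kuznetsov, 1976; Tang & Teng, 1995), and stable linear schemes of order $p$ give $p/(p+1)$ (Brenner et al., 1975). We borrow that theory's balance between smoothing error and truncation error. Its lower bounds concern the output of a given scheme, whereas ours cover every model in a class with infinitely many calibrator parameters.

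## 2. Notation and Preliminaries

Write $[D]=\{1,\dots,D\}$, let $e_d$ be the $d$th unit vector, and let $\partial_v=v\cdot\nabla$. Models are defined on $[0,1]^D$. Errors are in the uniform norm, and Lipschitz constants are Euclidean.

**Calibrated Lattice:** A function $\Lambda(c_1(x_1),\dots,c_D(x_D))$. Here $\Lambda$ is the multilinear interpolant of a table on $\prod_d\{0,\dots,n_d\}$, and each calibrator $c_d:[0,1]\to[0,n_d]$ is continuous and monotone. The model has *resolution* $n$ if every $n_d\le n$. Calibrators need not be piecewise linear functions (PLFs). They may be constant, so a model may ignore features.

**Ensemble:** A sum $s=s_1+\dots+s_T$ of calibrated lattices, each with its own calibrators.

**$\mathcal V$-Monotonic:** Nondecreasing along every vector in a finite set $\mathcal V$. For a scale $\kappa>0$, joint monotonicity of $a$ and $b$ contributes the vector $v_{ab}=e_a+\kappa e_b$. Monotonic dominance of $a$ over $b$ contributes $v_{ab}=e_a-\kappa e_b$ and $e_b$.

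**Forest System:** A set $\mathcal V$ obtained from a forest $\Gamma$ on $[D]$, with at least one edge, by placing one constraint on each edge. Either all are joint monotonicity constraints or all are dominance constraints. Scales and orientations are arbitrary. Let $\nu$ be the size of a largest matching in $\Gamma$. Let $\mu$ be the number of minimal edge covers, meaning inclusion-minimal edge sets that touch every non-isolated feature.

**Worst-Case Error:** Define
$$\mathcal E_T(n)=\sup_f\ \inf_s\ \|f-s\|_\infty ,$$
where $f$ ranges over 1-Lipschitz $\mathcal V$-monotonic functions, and $s$ over $\mathcal V$-monotonic ensembles of $T$ calibrated lattices of resolution $n$. Define $\mathcal E^{\rm sep}_T(n)$ in the same way, but with every $s_t$ required to be $\mathcal V$-monotonic.

The positive constants $c,C$, and those implicit in rates in $n$ or $\varepsilon$, may depend on $D$, $\mathcal V$, $T$ and the order $p$. They never depend on $n$.

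For comparison, tabulating $f$ on a uniform grid gives error at most $\sqrt D/n$. This preserves monotonicity in a single feature, but it need not preserve monotonicity along a diagonal.

## 3. Constraining Each Base Model

A sum of $\mathcal V$-monotonic functions is $\mathcal V$-monotonic. Gupta et al. (2020, Propositions 5 and 24) constrain ensembles in this way, as do Zhao et al. (2022) for unimodality. For our two constraints, this approach loses half of the exponent for every choice of calibrators.

**Theorem 1.** *For every forest system and every fixed $T$,*
$$\mathcal E^{\rm sep}_T(n)=\Theta(n^{-1/2}).$$
*One lattice with affine calibrators attains the upper bound. For any fixed edge $\{a,b\}$, the lower bound holds even if each base model is only required to have at most $n$ cells along one of the axes $a,b$.*

For $D=2$, error $\varepsilon$ therefore requires, in the worst case, a base model with $\Omega(\varepsilon^{-4})$ table entries.

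## 4. Constraining the Sum

Base models that violate the constraint can cancel one another's interpolation errors. The next result gives the exact value of this freedom.

**Theorem 2.** *If the edges of a forest system form a star, and in particular if there is one constrained pair, then for every fixed $T$,*
$$\mathcal E_T(n)=\Theta\big(n^{-T/(T+1)}\big).$$

For one unscaled pair, the lower bound already holds for the target $|x_a-x_b|/\sqrt2$ under joint monotonicity. Under dominance it holds for $\max(0,x_a+x_b-1)/\sqrt2$.

Informally, the exponent arises as follows. A diagonally increasing model close to $|x_a-x_b|$ is almost constant along diagonals, so its slices at fixed $x_a$ are almost translates of one profile. Where no calibrator of $a$ changes cell, these slices lie in an affine space of dimension $T$. If the kink is rounded at scale $\delta$, then $T+2$ translates spaced about $1/n$ apart miss every such space by about $\delta(n\delta)^{-T-1}$. The constraint makes these defects accumulate across the cells, to a total of $(n\delta)^{-T}$. Balancing this against $\delta$ gives the rate.

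The upper bound uses calibrators that are exponential within each cell, in the spirit of exponential fitting (Allen & Southwell, 1955). Different base models use different exponential rates, and their tables combine the rates as in Richardson extrapolation. For example, take joint monotonicity with $T=2$, and let $F$ be a smoothed and rescaled target. One lattice has affine calibrators and tabulates $F-\partial_aF$. The other has exponential calibrators and tabulates $\partial_aF$.

## 5. Many Constrained Pairs

A forecast in which each week dominates the preceding week has a path as its constraint graph. Such graphs contain disjoint pairs, and these make high exponents more expensive.

**Theorem 3.** *Fix a forest system and integers $p,T\ge1$.*

*(a) If $T\ge\mu\binom{p+\nu-1}{\nu}$, then $\mathcal E_T(n)\le Cn^{-p/(p+1)}$.*

*(b) If $T<\binom{p+1}{k}$ for some $k\in[\nu]$, then $\mathcal E_T(n)\ge c\,n^{-p/(p+1)}$.*

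A star has $\nu=\mu=1$, so Theorem 2 is the case $p=T$.

**Corollary 1.** *For a forest system, let $T(p)$ be the least $T$ with $\mathcal E_T(n)=O(n^{-p/(p+1)})$. Then*
$$\binom p\nu\le T(p)\le\mu\binom{p+\nu-1}{\nu}.$$

*Proof.* The upper bound is (a). If $1\le T<\binom p\nu$, then $p\ge2$, and (b) applies with $p-1$ in place of $p$. ∎

Disjoint stars have $\mu=1$, so for them $T(p)\sim p^\nu/\nu!$. If one feature dominates all the others, then $T(p)=p$. For a chain of $D$ features, $T(p)=\Theta(p^{\lfloor D/2\rfloor})$.

## 6. Training With Constraints on the Sum

Gupta et al. (2020) train by empirical risk minimization under linear inequalities. The faster rates are available in that form.

**Theorem 4.** *Under the hypothesis of Theorem 3(a), for each $n$ there are increasing PLF calibrators with $n^2$ pieces, and $O(n^D)$ homogeneous linear inequalities on the $T(n+1)^D$ table entries, such that:*

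1. *every feasible ensemble is $\mathcal V$-monotonic;*
2. *every 1-Lipschitz $\mathcal V$-monotonic function is within $Cn^{-p/(p+1)}$ of a feasible ensemble.*

The calibrators do not depend on the target, so training with a convex loss is a convex problem. For $D=2$, error $\varepsilon$ takes $O(\varepsilon^{-2-2/T})$ parameters and inequalities, including the calibrator parameters. With separately constrained base models it takes $\Omega(\varepsilon^{-4})$ parameters.

## 7. Conclusions

For one dominance or joint monotonicity constraint, the existing method has the best rate possible with separately constrained base models. Moving the constraint to the sum raises the exponent from $1/2$ to $T/(T+1)$, and no choice of monotone calibrators raises it further.

The results are asymptotic, and our constants are large, particularly in the count of inequalities. For $\nu\ge2$ we determine the growth of $T(p)$, but not the exact exponent for each $T$. We do not determine the rates for graphs with cycles. The lower bounds do not cover simplex interpolation or additional layers.

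## 8. Appendix: Proofs

### 8.1. Notation

For a multi-index $m$, let $|m|=\sum_i m_i$. For a real vector $u$, let $|u|$ be its Euclidean norm. For a polynomial $q$ with coefficients $q_m$, let $\|q\|=\sum_m|q_m|$. The all-ones vector is $\mathbf 1$.

The model classes grow with $n$, so it suffices to prove the lower bounds for large $n$. The same is true of the upper bounds, because a constant model has error at most $\sqrt D$.

### 8.2. Tools

**Lemma 1.** *In a forest system, the vectors $v_{ab}$ are linearly independent. For every set $M$ of edges there is a vector $w$ with $w\cdot v_{ab}=0$ for $\{a,b\}\in M$, and $w\cdot v\ge1$ for every other $v\in\mathcal V$.*

*Proof.* Root each tree, choose $w$ at the root, and solve outward. This realizes any prescribed values of the products $w\cdot v_{ab}$, which proves independence. Prescribe $0$ on $M$ and $1$ on the other edges.

For dominance we also need $w_b\ge1$ for each dominated feature $b$. On each tree, the solution with root value $1$ and all products zero has positive entries. Add a large multiple of it. ∎

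**Lemma 2.** *Let $g(u)=c_0|u|+\beta\cdot u$ on $\mathbb R^k$, with $c_0>0$. For every $P$ there are functions $\varphi_m\in C_c^\infty((-\frac12,\frac12)^k)$, indexed by $|m|\le P$, such that*
$$\int g\;q(\partial)\varphi_m=q_m$$
*for every polynomial $q$ of degree at most $P$.*

*Proof.* It suffices to show that the functionals $\varphi\mapsto\int g\,\partial^m\varphi$ are linearly independent. Suppose that $q\neq0$ and $\int g\,q(\partial)\varphi=0$ for all test functions $\varphi$ on this cube.

Let $q^{(j)}$ be the homogeneous part of $q$ of degree $j$. Replacing $\varphi$ by $\varphi(\cdot/t)$ gives
$$\sum_jt^{k+1-j}\int g\,q^{(j)}(\partial)\varphi=0\qquad(0<t\le1).$$
So each distribution $q^{(j)}(\partial)g$ vanishes on the cube, and by homogeneity it vanishes on $\mathbb R^k$.

Choose $j$ with $q^{(j)}\ne0$. The Fourier transform of $g$ is supported in the zero set of $q^{(j)}$, which contains no sphere about the origin. Away from the origin this transform equals that of $c_0|u|$, whose support is invariant under orthogonal maps. Hence the transform of $|u|$ is supported at the origin. This would make $|u|$ a polynomial, a contradiction. ∎

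### 8.3. Lower Bound Results

#### 8.3.1. The Target

Fix a matching $\{a_i,b_i\}$, $i\in[k]$, with vectors $v^i=v_{a_ib_i}$. Define affine functions $y(x),z(x)\in\mathbb R^k$ by
$$x_{a_i}=\tfrac12+\rho\,v^i_{a_i}y_i,\qquad x_{b_i}=\tfrac12+\rho\,v^i_{b_i}z_i .$$
Here $\rho>0$ is small enough that $y,z\in[-1,1]^k$ give values in $[0,1]$. Moving along $v^i$ raises $y_i$ and $z_i$ by the same amount.

Take $w$ from Lemma 1 for this matching, and set
$$f(x)=c_0\Big(|z(x)-y(x)|+A\,w\cdot\big(x-\tfrac12\mathbf 1\big)\Big).$$
This function is constant along each $v^i$. For large $A$ it increases along every other vector of $\mathcal V$, and for small $c_0$ it is 1-Lipschitz.

Fix all unmatched features at $\frac12$. On this slice $f=g(z-y)$, with $g$ as in Lemma 2. The arguments below use only this form of $f$, so they also apply to the two targets in Section 4.

On the slice, a $\mathcal V$-monotonic ensemble becomes an ensemble $\sigma(y,z)$ on $[-1,1]^{2k}$ with the same cell counts. It is *diagonally increasing*: it does not decrease when $y_i$ and $z_i$ are raised equally.

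#### 8.3.2. A Difference Equation for One Slice

**Lemma 3.** *Let $T<\binom{p+1}k$. Let $\sigma$ be a diagonally increasing ensemble of $T$ calibrated lattices, each with at most $n$ cells along every $y_i$. Suppose that $|\sigma(y,z)-\sigma(y',z')|\le2\varepsilon$ whenever $z-y=z'-y'$. Put*
$$\tau=\frac1{4kT(p+1)n},\qquad \delta=\tau^{p/(p+1)},\qquad\eta=\tau^{1/(p+1)},$$
*and define $B_iG(u)=\big(G(u-\eta e_i)-G(u)\big)/\eta$.*

*For large $n$ there are a point $y^0\in[0,\frac12]^k$ and a polynomial $q$, with $\deg q\le p+1$ and $\|q\|=1$, such that $G(u)=\sigma(y^0,y^0+\delta u)/\delta$ satisfies*
$$\|q(B)G\|_{L^1([-1,1]^k)}\le C\varepsilon/\delta .$$

*Proof.* Note that $\tau=\delta\eta$ and $\eta^p=\delta$. Take $n$ large enough that $\delta\le\frac14$ and $(p+1)\eta\le1$. Define
$$S(y,u)=\sigma(y,y+\delta u)/\delta,\qquad y\in[0,\tfrac12]^k,\ u\in[-2,2]^k .$$
This function is nondecreasing in each $y_i$.

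Each of the $kT$ calibrators $c_{t,i}(y_i)$ has fewer than $n$ breakpoints, between which it stays in one closed cell. Split $[0,\frac12]$ into $2kTn$ intervals of length $(p+1)\tau$. At least $kTn$ of them have no breakpoint in their interior.

To each interval $[r,r']$ assign the nonnegative number
$$\int_{[-2,2]^k}\big(S(r'\mathbf 1,u)-S(r\mathbf 1,u)\big)\,du .$$
These numbers sum to at most $4^k\cdot2\varepsilon/\delta$. So some interval $[r,r']$ without interior breakpoints has a number at most $C\varepsilon\tau/\delta=C\varepsilon\eta$. Fix it, and put $y^0=r\mathbf 1$.

For $j\in\{0,\dots,p+1\}^k$ and $u\in[-1,1]^k$, write
$$\frac{\sigma(y^0+\tau j,\;y^0+\delta u)}{\delta}=S(y^0+\tau j,\,u-\eta j)=G(u-\eta j)+E_j(u). \tag{1}$$
Since $r\mathbf 1\le y^0+\tau j\le r'\mathbf 1$, monotonicity of $S$ gives $\|E_j\|_{L^1([-1,1]^k)}\le C\varepsilon\eta$.

For $y\in[r,r']^k$, base model $t$ has the form
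$$\sum_{I\subseteq[k]}H_{t,I}(z)\prod_{i\in I}c_{t,i}(y_i).$$
Let $\Delta^m$ be the mixed forward difference in $y$ with step $\tau$. If every $m_i\ge1$, then $\Delta^m$ removes all terms with $I\ne[k]$. There are $\binom{p+1}k$ such multi-indices with $|m|\le p+1$. For each of them, $z\mapsto\Delta^m\sigma(y^0,z)$ lies in the span of the $T$ functions $H_{t,[k]}$. Hence there is a linear relation
$$\sum_mq_m\,\eta^{-|m|}\Delta^m\sigma(y^0,\cdot)=0,\qquad\sum_m|q_m|=1 .$$
Substituting (1) gives $\|q(B)G\|_{L^1([-1,1]^k)}\le C\eta^{-(p+1)}\varepsilon\eta=C\varepsilon/\delta$. ∎

#### 8.3.3. Proof of Theorem 3(b)

Let $s$ be a $\mathcal V$-monotonic ensemble of $T$ calibrated lattices of resolution $n$, and let $\varepsilon=\|s-f\|_\infty$. Its slice $\sigma$ satisfies the hypotheses of Lemma 3. Since $g$ is positively homogeneous, the resulting $G$ satisfies $|G-g|\le\varepsilon/\delta$ on $[-2,2]^k$.

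Choose $m$ with $|q_m|\ge c$, and take $\varphi_m$ from Lemma 2 with $P=p+1$. The adjoint of $B_i$ is the forward difference quotient. Thus $q(B^*)\varphi_m=q(\partial)\varphi_m+O(\eta)$, uniformly in $q$, and
$$\int\varphi_m\,q(B)G=\int G\,q(B^*)\varphi_m=q_m+O(\eta)+O(\varepsilon/\delta).$$
By Lemma 3 the left side is $O(\varepsilon/\delta)$. For large $n$ this forces $\varepsilon\ge c\delta$, and $\delta$ has order $n^{-p/(p+1)}$. ∎

#### 8.3.4. Proof of the Lower Bound in Theorem 1

Take $k=1$ with the given edge. Write $\sigma=\sum_t\sigma_t$ and $\varepsilon=\|s-f\|_\infty$. Along a diagonal, the increments of the $\sigma_t$ are nonnegative and sum to at most $2\varepsilon$. So each $\sigma_t$ varies by at most $2\varepsilon$ there.

Apply Lemma 3 to each $\sigma_t$ alone, with one lattice and $p=k=1$. Then $\delta=\eta=(8n)^{-1/2}$. If the axis of $\sigma_t$ with at most $n$ cells is $z$, first exchange $y$ and $z$, and afterwards replace $u$ by $-u$. In either case we obtain $G_t$ and $q_t$ such that:

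- $\delta G_t(u)$ is the value of $\sigma_t$ at some point of the line $z-y=\delta u$;
- $\deg q_t\le2$ and $\|q_t\|=1$;
- $\|A_tG_t\|_{L^1([-1,1])}\le C\varepsilon/\delta$, where $A_t$ is $q_t(B)$ or its reflection.

By the first property, $G=\sum_tG_t$ satisfies $|G-g|\le(2T+1)\varepsilon/\delta$ on $[-2,2]$.

The operators $A_t$ commute. Their product $\mathcal A$ satisfies $\mathcal A^*\varphi=q(\partial)\varphi+O(\eta)$ for each fixed test function $\varphi$, where $q(\zeta)=\prod_tq_t(\pm\zeta)$. A product of nonzero polynomials is nonzero, so compactness gives $\|q\|\ge c$.

Choose $m$ with $|q_m|\ge c$, and take $\varphi_m$ from Lemma 2 with $P=2T$. Once $2T\eta\le\frac12$, all the test functions below are supported in $[-1,1]$, and they are uniformly bounded. Therefore
$$q_m+O(\eta)+O(\varepsilon/\delta)=\int G\,\mathcal A^*\varphi_m=\sum_t\int(A_tG_t)\Big(\prod_{t'\ne t}A_{t'}^*\Big)\varphi_m=O(\varepsilon/\delta).$$
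Hence $\varepsilon\ge c\,n^{-1/2}$. ∎

### 8.4. Upper Bound Results

The construction reduces to the following algebraic object.

**Rule:** A rule of order $p$ and size $T$ consists of points $\lambda^1,\dots,\lambda^T\in\mathbb R^D$ and polynomials $\ell_1,\dots,\ell_T$ on $\mathbb R^D$ with two properties.

- **(R1)** $\sum_t\ell_t=1$.
- **(R2)** Let $\{a,b\}$ be an edge and let $v_{ab}\cdot\omega=0$. If a polynomial $q$ of degree less than $p$ vanishes on $\{\lambda:\lambda_a=\omega_a,\ \lambda_b=\omega_b\}$, then $\sum_t\ell_t(\omega)\,q(\lambda^t)=0$.

#### 8.4.1. From a Rule to an Ensemble

**Proposition 1.** *If a forest system has a rule of order $p$ and size $T$, then the conclusions of Theorem 4 hold for this $p$ and $T$. If $\lambda^t=0$, the calibrators of base model $t$ are affine.*

*Proof.* Put $\eta=n^{-1/(p+1)}$ and $\delta=\eta^p$, so that $n\delta\eta=1$. Let $f$ be 1-Lipschitz and $\mathcal V$-monotonic.

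**Step 1: Smoothing.** Define
$$H(u)=\max\{\zeta\cdot u:\ |\zeta|\le1,\ \zeta\cdot v\ge0\text{ for all }v\in\mathcal V\}.$$
Almost everywhere, $\nabla f$ lies in the set over which this maximum is taken. So $f(x)-f(x')\le H(x-x')$ on the cube. Following McShane (1934), extend $f$ by
$$\bar f(x)=\min_{x'\in[0,1]^D}\big(f(x')+H(x-x')\big).$$
Since $H$ is subadditive, $\bar f$ satisfies the same inequality on $\mathbb R^D$. Since $H(u)\le|u|$ and $H(-v)=0$ for $v\in\mathcal V$, the extension is 1-Lipschitz and $\mathcal V$-monotonic.

Let $\chi(X)=\prod_d\pi^{-1}\operatorname{sech}X_d$. This is a probability density. Each derivative of $\operatorname{sech}$ is $\operatorname{sech}$ times a polynomial in $\tanh$, so $|\partial^m\chi|\le C_m\chi$.

Take $w$ from Lemma 1 with $M=\emptyset$. For a constant $K$ chosen later, set
$$F(X)=\Big(\chi*\frac{\bar f(\delta\,\cdot)}{\delta}\Big)(X)+K\delta\;w\cdot X .$$
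Assume that $n$ is large enough that $K\delta\le1$. The gradient of $\bar f$ is bounded and $\partial_v\bar f\ge0$. So for $|m|\ge1$ and $v\in\mathcal V$,
$$|\partial^mF|\le C_m,\qquad\partial_vF\ge K\delta,\qquad|\partial^m\partial_vF|\le C_m\,\partial_vF. \tag{2}$$
On the cube we also have
$$|\delta F(x/\delta)-f(x)|\le C(1+K)\delta. \tag{3}$$
Until $K$ is chosen, all constants are independent of $K$ and $f$.

**Step 2: The model.** Let
$$h(\xi;\gamma)=\frac{e^{\gamma\xi}-1}{e^\gamma-1},\qquad h(\xi;0)=\xi .$$
This function is smooth in $(\xi,\gamma)$ and increases from $0$ to $1$ for $\xi\in[0,1]$. Give base model $t$ the calibrators
$$c_{t,d}\Big(\frac{i+\xi}n\Big)=i+h(\xi;\eta\lambda^t_d),\qquad i\in\{0,\dots,n-1\},\ \xi\in[0,1].$$
Put $F_t=\ell_t(\partial)F$. Let the table of base model $t$ have the value $\delta F_t(\eta j)$ at each vertex $j\in\{0,\dots,n\}^D$.

Fix a cell $x=(j+\xi)/n$, $\xi\in[0,1]^D$, and put $X^0=\eta j$. Let $\Delta_\eta^I$ be the product of the forward differences with step $\eta$ in the directions $d\in I$. On this cell the ensemble is given by
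$$\frac s\delta=\sum_t\sum_{I\subseteq[D]}\Delta^I_\eta F_t(X^0)\prod_{d\in I}h(\xi_d;\eta\lambda_d^t). \tag{4}$$

**Step 3: Expansion.** Define polynomials $\Phi_r$ by
$$\prod_d\Big(1+(e^{\eta\omega_d}-1)\,h(\xi_d;\eta\lambda_d)\Big)=\sum_{r\ge0}\eta^r\,\Phi_r(\xi;\omega,\lambda). \tag{5}$$
Then $\Phi_0=1$ and $\Phi_1=\omega\cdot\xi$. For $r\ge1$, the polynomial $\Phi_r$ is homogeneous of degree $r$ in $(\omega,\lambda)$ and vanishes at $\omega=0$. Its degree in $\lambda$ is therefore less than $r$. Put
$$\Psi_r(\xi;\omega)=\sum_t\ell_t(\omega)\,\Phi_r(\xi;\omega,\lambda^t).$$
By (R1), $\Psi_0=1$ and $\Psi_1=\omega\cdot\xi$.

Hold $F$ and $X^0$ fixed, and treat $\eta$ on the right side of (4) as a variable in $[0,1]$. The terms with $I=\emptyset$ do not depend on $\xi$. By (2), the $\xi$-gradients of the other terms have bounded $\eta$-derivatives through order $p+1$. The Taylor series of $\Delta^I_\eta$ is $\prod_{d\in I}(e^{\eta\partial_d}-1)$. Thus Taylor's theorem gives, uniformly on the cell,
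$$\nabla_\xi\frac s\delta=\sum_{r=1}^p\eta^r\,(\nabla_\xi\Psi_r)(\xi;\partial)F(X^0)+O(\eta^{p+1}). \tag{6}$$

**Step 4: Cancellation.** We claim that for $v\in\mathcal V$ and $1\le r\le p$, the polynomial $v\cdot\nabla_\xi\Psi_r$ vanishes whenever $v\cdot\omega=0$.

If $v=e_b$ and $\omega_b=0$, then (5) does not depend on $\xi_b$, and the claim follows.

Let $v=v_{ab}$. When $\lambda_a=\omega_a$ and $\lambda_b=\omega_b$, the factors $a$ and $b$ in (5) multiply to $\exp\big(\eta(\omega_a\xi_a+\omega_b\xi_b)\big)$. This is annihilated by $v\cdot\nabla_\xi$ when $v\cdot\omega=0$. So (R2) applies to $q(\lambda)=v\cdot\nabla_\xi\Phi_r(\xi;\omega,\lambda)$ and proves the claim.

It follows that $v\cdot\nabla_\xi\Psi_r=(v\cdot\omega)\,Q_r(\xi;\omega)$ for polynomials $Q_r$, with $Q_1=1$. In the original variable $x$ we have $\partial_vs=\eta^{-1}v\cdot\nabla_\xi(s/\delta)$. So (6) and the last inequality in (2) give
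$$\partial_vs=\sum_{r=1}^p\eta^{r-1}Q_r(\xi;\partial)\,\partial_vF(X^0)+O(\eta^p)=\big(1+O(\eta)\big)\,\partial_vF(X^0)+O(\delta). \tag{7}$$

**Step 5: PLF calibrators.** Replace each $h(\cdot\,;\eta\lambda_d^t)$ by its PLF interpolant on $n$ equal pieces. The calibrators now have $n^2$ pieces.

Since $|h''|\le C\eta$, both $h$ and $h'$ change by $O(\eta/n)$. Also $\Delta_\eta^IF_t=O(\eta)$ for $I\ne\emptyset$. By (4), $\partial_vs$ changes by $O(\eta/n)$, which is $O(\delta)$. So the final estimate in (7) still holds.

By (2), the $O(\delta)$ term is at most $(C/K)\,\partial_vF(X^0)$. Fix $K$ large, and then take $n$ large. Throughout the cell we obtain
$$\tfrac45\,\partial_vF(X^0)\le\partial_vs\le\tfrac65\,\partial_vF(X^0). \tag{8}$$
Moreover, (4) and (R1) give $s/\delta=F(X^0)+O(\eta)=F(x/\delta)+O(\eta)$. Together with (3), this yields $\|s-f\|_\infty\le C\delta$.

**Step 6: Linear inequalities.** The calibrator knots divide each cell into $n^D$ subcells. Regard $\partial_vs$ as a continuous function on the disjoint union of the closed subcells. For arbitrary tables it lies in a fixed space $W$, which we take to contain the constants. By (4) we may take $\dim W\le N:=2^DT$.

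The unit sphere of $W$ in the uniform norm has a $\frac12$-net with at most $5^N$ elements. For each element, choose a point where its absolute value is $1$. The resulting set $Z$ satisfies
$$\|\psi\|_\infty\le2\max_{\zeta\in Z}|\psi(\zeta)|\qquad(\psi\in W).$$
Fix $\zeta_0\in Z$. For every cell and every $v\in\mathcal V$, impose on $\psi=\partial_vs$ the conditions
$$|\psi(\zeta)-\psi(\zeta_0)|\le\tfrac12\psi(\zeta_0)\qquad(\zeta\in Z). \tag{9}$$
These are $O(n^D)$ homogeneous linear inequalities on the tables, and they do not depend on $f$.

They imply $\|\psi-\psi(\zeta_0)\|_\infty\le\psi(\zeta_0)$, and hence $\psi\ge0$. Since $s$ is continuous, every feasible ensemble is $\mathcal V$-monotonic. By (8), the model constructed above satisfies (9). Constant models also satisfy (9), which covers small $n$. ∎

#### 8.4.2. Rules for Forests

**Proposition 2.** *Every forest system has a rule of order $p$ and size at most $\mu\binom{p+\nu-1}\nu$.*

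*Proof.* Work in $\mathbb R[\lambda_1,\dots,\lambda_D]$. For each edge let $y_{ab}=y_{ba}=v_{ab}\cdot\lambda$. Put
$$P_a=\prod_{b\text{ adjacent to }a}y_{ab}$$
for a non-isolated feature $a$, and $P_a=\lambda_a$ for an isolated one. As a polynomial in $\lambda_a$, each $P_a$ has positive degree and a nonzero constant leading coefficient.

Let $R_aq$ be the remainder of $q$ on division by $P_a$ in the variable $\lambda_a$. The map $R_a$ is linear, fixes $1$, and annihilates the ideal $(P_a)$. It satisfies $R_aq\equiv q\pmod{P_a}$. It also commutes with multiplication by any polynomial that does not involve $\lambda_a$.

We first show that **every $R_b$ maps every ideal $(P_a)$ into itself**. For $b=a$ the image is zero. If $b\ne a$ is not adjacent to $a$, then $P_a$ does not involve $\lambda_b$, so $R_b(P_ar)=P_aR_br$. If $b$ is adjacent to $a$, write $P_a=y_{ab}P'$, where $P'$ does not involve $\lambda_b$. Then $R_b(P_ar)=P'R_b(y_{ab}r)$. The last factor is congruent to $y_{ab}r$ modulo $P_b$, and $y_{ab}$ divides $P_b$. So that factor is divisible by $y_{ab}$, as required.

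Let $L=R_1R_2\cdots R_D$. Then $L1=1$, and for every $a$ and every polynomial $q$,
$$L(P_aq)=0,\qquad L(\lambda_aq)\equiv\lambda_aLq\pmod{P_a}. \tag{10}$$
For the first identity, the factors applied before $R_a$ preserve $(P_a)$, and $R_a$ annihilates it. For the second, all factors except $R_a$ commute with multiplication by $\lambda_a$. The commutator with $R_a$ takes values in $(P_a)$, and the factors applied afterwards preserve that ideal.

For each minimal edge cover $S$, define the subspace
$$Y_S=\{\lambda:\ y_{ab}=0\text{ for }\{a,b\}\in S,\ \ \lambda_a=0\text{ for isolated }a\}.$$
By Lemma 1, its dimension is the number of non-isolated features minus $|S|$. This is the number of trees formed by $S$. Choosing one edge from each of these trees gives a matching, so $\dim Y_S\le\nu$.

Next we show that **if $q$ vanishes on every $Y_S$, then $Lq=0$**. Extend the independent linear forms $y_{ab}$ and $\lambda_a$ (for isolated $a$) to a coordinate system. In these coordinates each $P_a$ is a squarefree monomial.

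Suppose some monomial of $q$ is divisible by no $P_a$. It then omits all isolated variables, and it omits at least one edge variable at each non-isolated feature. So it omits all the variables of some minimal edge cover $S$. It therefore survives restriction to $Y_S$, a contradiction. Thus every monomial of $q$ is divisible by some $P_a$, and (10) gives $Lq=0$.

In each $Y_S$, choose at most $\binom{p+\nu-1}\nu$ points that determine polynomials of degree less than $p$ on $Y_S$. Call all these points $\lambda^1,\dots,\lambda^T$. On polynomials of degree less than $p$, the map $L$ vanishes on the kernel of evaluation at these points, so it factors through that evaluation. Hence there are polynomials $\ell_t$ with
$$Lq=\sum_tq(\lambda^t)\,\ell_t\qquad(\deg q<p).$$

Taking $q=1$ gives (R1). For (R2), fix $\omega$ with $v_{ab}\cdot\omega=0$, and write the given polynomial as
$$q=(\lambda_a-\omega_a)q_1+(\lambda_b-\omega_b)q_2 .$$
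Since $P_a(\omega)=P_b(\omega)=0$, the second identity in (10) gives $(Lq)(\omega)=0$. ∎

#### 8.4.3. Completing the Proofs

Propositions 1 and 2 give Theorems 3(a) and 4. If $T$ exceeds the size of the rule, add points with $\ell_t=0$.

The single point $\lambda^1=0$ with $\ell_1=1$ is a rule of order $1$, because a constant polynomial that vanishes somewhere is zero. Proposition 1 then gives one $\mathcal V$-monotonic lattice with affine calibrators and error $O(n^{-1/2})$. Taking the other base models to be zero proves the upper bound in Theorem 1. ∎
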